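# Sharp Local Optimality Conditions for the Trust-Region Subproblem Joined with Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xia and Liu joined the trust-region subproblem with a convex program. For a scalar single-constraint case, they proved that log-concavity of a certain function $\psi$ leaves at most one local non-global minimizer, at which the second-order sufficient condition must hold. We characterize local non-global minimizers of the general problem without smoothness or constraint qualifications. We then replace log-concavity by a convexity condition on $\psi^{-1/2}$ that is both necessary and sufficient. When it fails, we bound the number of local non-global minimizers independently of the dimension. For a polynomial of degree $r$, the exact maximum is $\lfloor r/2\rfloor$. Finally, deciding whether a local non-global minimizer exists is NP-hard, and checking a given point is PosSLP-hard.

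**Key words:** hidden convexity, local optimality, trust-region subproblem, secular function, computational complexity.

## 1. Introduction

A convex program has no local minimizers besides its global ones. A hidden convex program, that is, a nonconvex program with a tractable convex reformulation [17], is also easy to solve globally. However, the reformulation need not reveal its local non-global minimizers (LNGMs). The standard example is the trust-region subproblem

$$\min\{q(x):=\tfrac12x^THx+c^Tx:\ x^Tx\le\Delta\},\qquad \Delta>0.\tag{TRS}$$

Martínez [10] showed that (TRS) has at most one LNGM. Wang and Xia [16] showed that the second-order sufficient condition holds there. Hsia, Sheu and Yuan [7] proved both properties for the $p$-regularized subproblem.

Song, Xia and Liu [12] placed these problems in the family

$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m}\ F(x,y):=q(x)+f_0(y)\quad\text{s.t.}\quad x^Tx+f_1(y)\le0,\quad f_j(y)\le 0\ \ (j=2,\dots,k),\tag{TRS-C}$$

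where $H\not\succeq0$ and the $f_j:\mathbb R^m\to\mathbb R$ are convex. Their necessary and their sufficient conditions for an LNGM differ in general. They closed the gap for a subclass of

$$\min\{q(x)+f_0(y):\ x^Tx\le ay+b,\ y\in\mathbb R\},\qquad a>0.\tag{TRS-L}$$

Put $h(t)=f_0((t-b)/a)$ for $t>0$, and $\psi=(2h')^{-1}$. Their main theorem [12, Theorem 7] assumes that $h$ is $C^3$ and strongly convex, and that $\psi$ is log-concave on the interval of possible multipliers. It concludes that (i) there is at most one LNGM, and (ii) the second-order sufficient condition is necessary at an LNGM. They also found a quartic $f_0$ with two LNGMs, and piecewise defined examples with any finite number. Three questions remain, the last of which is stated as open in [12].

**Question 1.1.** Exactly which convex parts guarantee (i) and (ii)?

**Question 1.2.** When (i) fails, can the number of LNGMs be bounded independently of $n$?

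**Question 1.3.** Can local optimality in (TRS-C) be checked in polynomial time?

Related work treats LNGMs under one general quadratic constraint [1, 15] and global minimizers under general convex regularization [19]. Kontogiannis, Pagourtzis and Panageas [8] compute a local (possibly global) minimizer of a quadratic program with one negative eigenvalue in polynomial time. To our knowledge, [12, Theorem 7] is still the strongest answer to Question 1.1.

We first give a necessary and sufficient condition for LNGMs of every instance of (TRS-C) (Theorem 1). Under strict convexity, we answer Question 1.1 for any $m$ and $k$ (Theorems 2 and 3). For (TRS-L) the answer is explicit: *each of (i) and (ii) holds for all $H$ and $c$ if and only if $t^{3/2}h''(t)$ is strictly increasing where $h'>0$.* Log-concavity is the stronger requirement that $t\,h''(t)$ be nondecreasing.

For Question 1.2, we show that (i) and (ii) together form the case $N=1$ of one inequality, which bounds by $N$ the number of LNGMs counted with their orders (Theorem 4). For Question 1.3, the answer is negative unless PosSLP is in P (Theorem 6). Deciding whether an LNGM exists is NP-hard (Theorem 5).

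Section 2 treats the general case and Section 3 the strictly convex case. Section 4 counts LNGMs, and Section 5 proves the hardness results. Section 6 concludes with open questions.

**Notations.** After an orthogonal change of variables, $H=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$ and $\lambda_1<0$. Set $\lambda_2=+\infty$ if $n=1$. Define

$$\Lambda=(\max\{0,-\lambda_2\},-\lambda_1),\qquad x(\mu)=-(H+\mu I)^{-1}c,\qquad \varphi(\mu)=\|x(\mu)\|^2=\sum_i\frac{c_i^2}{(\lambda_i+\mu)^2}.$$

Let $Y=\{y:f_j(y)\le0,\ j=2,\dots,k\}$ and $\ell_\mu=f_0+\frac\mu2f_1$. The left derivative of $g$ is $g'_-$. The $f_j$ are not assumed differentiable unless stated.

## 2. Characterization of Local Non-Global Minimizers: General Case

We use the following known facts.

**Lemma 1** ([11]; [10, Lemmas 3.2 and 3.3]; [9, Proposition 3.5]). *Let $x_*$ be a local minimizer of (TRS) with $H\not\succeq0$. Then $\|x_*\|^2=\Delta$, and $(H+\mu_*I)x_*=-c$ for a unique $\mu_*\ge0$. If $x_*$ is global, then $\mu_*\ge-\lambda_1$. Otherwise $c_1\neq0$ and $\mu_*\in\Lambda$.*

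For $n=1$ these statements are immediate. They carry over to (TRS-C) without a constraint qualification.

**Lemma 2.** *If $(x_*,y_*)$ is an LNGM of (TRS-C), then $c_1\ne0$ and there is $\mu_*\in\Lambda$ with*

$$x_*=x(\mu_*),\qquad \|x_*\|^2+f_1(y_*)=0,\qquad y_*\in\arg\min_Y\ell_{\mu_*}.\tag{1}$$

*Proof.* For $y\in Y$ and $s\in(0,1)$, write $y_s=(1-s)y_*+sy$.

Suppose $x_*=0$. Take a feasible $(x,y)$ with $F(x,y)<F(0,y_*)$. Replacing $x$ by $-x$ if needed, assume $c^Tx\le0$. Then $(\sqrt s\,x,y_s)$ is feasible, and its value is at most $sF(x,y)+(1-s)F(0,y_*)<F(0,y_*)$. Letting $s\downarrow0$ contradicts local optimality.

Hence $x_*\neq0$, and $x_*$ is a local minimizer of (TRS) with $\Delta=-f_1(y_*)>0$. Let $\mu_*$ be its multiplier. For $y\in Y$ and small $s$, put

$$x_s=\big(1-s(f_1(y)-f_1(y_*))/\Delta\big)^{1/2}x_*.$$

The point $(x_s,y_s)$ is feasible. Since $\nabla q(x_*)^Tx_*=-\mu_*\Delta$,

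$$0\le F(x_s,y_s)-F(x_*,y_*)\le s\big(\ell_{\mu_*}(y)-\ell_{\mu_*}(y_*)\big)+O(s^2).$$

So $y_*$ minimizes $\ell_{\mu_*}$ on $Y$. If $\mu_*\ge-\lambda_1$, then $(x_*,y_*)$ minimizes $F+\frac{\mu_*}2(\|x\|^2+f_1)$ on $\mathbb R^n\times Y$ and is a global minimizer. Thus $\mu_*<-\lambda_1$, and Lemma 1 gives the rest. ∎

Given $y_*\in Y$ and $\epsilon>0$, define on $\Lambda$ the localized dual function

$$d_\epsilon(\mu)=-\tfrac12c^T(H+\mu I)^{-1}c+\min\{\ell_\mu(y):y\in Y,\ \|y-y_*\|\le\epsilon\}.$$

The next theorem pairs primal minima with dual *minima*, in the spirit of Toland's duality [14]. A related scalar reduction appears in [8].

**Theorem 1.** *A point $(x_*,y_*)$ is an LNGM of (TRS-C) if and only if $c_1\ne0$, (1) holds for some $\mu_*\in\Lambda$, and $\mu_*$ is a local minimizer of $d_\epsilon$ for some $\epsilon>0$.*

*Proof.* For $\mu\in\Lambda$, completing squares gives

$$F(x,y)+\tfrac\mu2\big(\|x\|^2+f_1(y)\big)=-\tfrac12c^T(H+\mu I)^{-1}c+\ell_\mu(y)+\tfrac12\sum_i(\lambda_i+\mu)\big(x_i-x_i(\mu)\big)^2.\tag{2}$$

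In the last sum, only the coefficient with $i=1$ is negative. By Lemma 2, we may assume $c_1\ne0$ and (1) in both directions. Then $d_\epsilon(\mu_*)=F_*:=F(x_*,y_*)$ for every $\epsilon$, and $c_1x_{*,1}>0$.

*Sufficiency.* Let $(x,y)$ be feasible and close to $(x_*,y_*)$. Choose $\mu=-\lambda_1-c_1/x_1$. Then $\mu$ is close to $\mu_*$ and $x_1(\mu)=x_1$, so the negative term in (2) vanishes. As $\mu>0$, we obtain $F(x,y)\ge d_\epsilon(\mu)\ge F_*$. The point is not global, because reversing the sign of $x_{*,1}$ lowers $F$.

*Necessity.* For $(\mu,y)$ near $(\mu_*,y_*)$, define $\xi=\xi(\mu,y)$ by

$$\xi_i=x_i(\mu)\ \ (i\ge2),\qquad \xi_1=\operatorname{sign}(c_1)\Big(-f_1(y)-\sum_{i\ge2}x_i(\mu)^2\Big)^{1/2}.$$

This map is continuous, $\xi(\mu_*,y_*)=x_*$, and $\|\xi\|^2+f_1(y)=0$. So there is $\epsilon>0$ such that, for $|\mu-\mu_*|\le\epsilon$ and $y\in Y$ with $\|y-y_*\|\le\epsilon$,

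$$F_*\le F(\xi,y)\le-\tfrac12c^T(H+\mu I)^{-1}c+\ell_\mu(y).$$

The second inequality follows from (2), in which the squares with $i\ge2$ now vanish. Minimizing over $y$ gives $d_\epsilon(\mu)\ge d_\epsilon(\mu_*)$. ∎

## 3. Uniqueness and Second-Order Conditions: Strictly Convex Case

In this section and the next we make the following assumption. It is implied by Assumption 2 of [12], and also by the hypotheses of [12, Theorem 7].

**Assumption 1.** The function $f_0+f_1$ is strictly convex on $Y_-=\{y\in Y:f_1(y)<0\}$.

Then $\ell_\mu$ is strictly convex on $Y_-$ for every $\mu>0$. Let $J$ be the set of $\mu>0$ for which $\ell_\mu$ attains its minimum over $Y$ at a point $y(\mu)\in Y_-$. Define

$$\psi(\mu)=-f_1(y(\mu)),\qquad \chi=\varphi-\psi,\qquad d(\mu)=-\tfrac12c^T(H+\mu I)^{-1}c+\ell_\mu(y(\mu)).$$

Note that $J$ and $\psi$ do not depend on $n$, $H$ or $c$.

**Lemma 3.** *(a) The set $J$ is an open interval, possibly empty. On $J$, the minimizer $y(\mu)$ is unique and continuous, and $\psi$ is positive and nondecreasing. On $\Lambda\cap J$ we have $2d'=\chi$.*

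*(b) If $c_1\ne0$, then $\mu\mapsto(x(\mu),y(\mu))$ is a bijection from the local minimizers of $d$ in $\Lambda\cap J$ onto the LNGMs. Each such $\mu$ satisfies $\varphi'(\mu)>0$.*

*Proof.* (a) Let $\mu_0\in J$. A second minimizer would produce a segment of minimizers in $Y_-$, against strict convexity.

Take a small closed ball $B$ centered at $y(\mu_0)$ on which $f_1<0$. For $\mu$ near $\mu_0$, compactness gives $\ell_\mu>\ell_\mu(y(\mu_0))$ on $Y\cap\partial B$. So a minimizer of $\ell_\mu$ on $Y\cap B$ is interior to $B$, and by convexity it minimizes $\ell_\mu$ on $Y$. Thus $J$ is open and $y(\cdot)$ is continuous.

If $y,y'$ minimize $\ell_\mu,\ell_{\mu'}$ on $Y$ and $\mu<\mu'$, adding the two optimality inequalities gives $f_1(y')\le f_1(y)$. Now let $\mu_1<\mu<\mu_2$ with $\mu_1,\mu_2\in J$. Each $\ell_{\mu_i}$ is convex with a unique minimizer on $Y$, so it has bounded sublevel sets there. Hence their convex combination $\ell_\mu$ attains its minimum. By the monotonicity just shown, it does so in $Y_-$. So $J$ is an interval.

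The concave function $\mu\mapsto\min_Y\ell_\mu$ has the continuous supergradient $-\psi/2$ on $J$. This gives $2d'=\chi$.

(b) At an LNGM we have $f_1(y_*)<0$, so $\mu_*\in J$ and $y_*=y(\mu_*)$. Conversely, a local minimizer $\mu_*$ of $d$ satisfies $\chi(\mu_*)=0$, which gives (1). In both cases $d=d_\epsilon$ near $\mu_*$, and Theorem 1 applies. The map is injective because $x_1(\cdot)$ is.

Suppose $\varphi'(\mu_*)\le0$. Since $\varphi''>0$, for $\mu<\mu_*$ we get $\varphi(\mu)>\varphi(\mu_*)=\psi(\mu_*)\ge\psi(\mu)$. Then $d'>0$ to the left of $\mu_*$, a contradiction. ∎

**Remark 1.** The necessary condition and the sufficient condition in [12, Theorems 5 and 6] are $d''(\mu_*)\ge0$ and $d''(\mu_*)>0$.

Put $\rho=\psi^{-1/2}$. Call $\psi$ *admissible* on an interval if $\rho$ is convex there and agrees with a nonconstant affine function on no subinterval.

Every log-concave $\psi$ is admissible. Indeed, $\rho$ is then log-convex, hence convex, whereas a positive nonconstant affine function is strictly log-concave.

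**Theorem 2.** *Suppose $\psi$ is admissible on $\Lambda\cap J$. Then:*

*(i) (TRS-C) has at most one LNGM.*

*(ii) A point is an LNGM if and only if it equals $(x(\mu_*),y(\mu_*))$ for some $\mu_*\in\Lambda\cap J$ with $\chi(\mu_*)=0$ and $\chi'_-(\mu_*)>0$.*

*Proof.* If $c_1=0$, there is no LNGM and $\chi$ is nonincreasing, so both claims hold. Let $c_1\ne0$. Put $u=\varphi^{-1/2}$ and $s_j=\sum_ic_i^2(\lambda_i+\mu)^{-j}$. By the Cauchy–Schwarz inequality,

$$u''=3\varphi^{-5/2}(s_3^2-s_2s_4)\le0 .$$

Thus $w=\rho-u$ is convex, and

$$2d'=\chi=\varphi\psi(\rho+u)\,w.\tag{3}$$

Let $w(\mu_*)=0$. By (3), $\chi'_-(\mu_*)$ and $w'_-(\mu_*)$ have the same sign.

If $w'_-(\mu_*)>0$, then $w$ is negative just to the left of $\mu_*$ and positive everywhere to its right. So $\mu_*$ is a local minimizer of $d$, and there is at most one zero of this kind.

If $w'_-(\mu_*)\le0$, then $w\ge0$ to the left of $\mu_*$. For $\mu_*$ to be a local minimizer of $d$, the function $w$ must vanish on a left neighborhood of $\mu_*$. There $\rho=u$ is both convex and concave, hence affine. Its slope is $u'(\mu_*)$, which is negative by Lemma 3(b). This contradicts admissibility. Lemma 3(b) now gives (i) and (ii). ∎

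The concavity of $u$ on $(-\lambda_1,\infty)$ is a classical tool for computing global solutions of (TRS) [11]. Here it is used on $\Lambda$, in place of the convexity of $\ln\varphi$ used in [12]. The next theorem shows that no further weakening is possible.

**Theorem 3.** *Fix $n\ge1$ and $f_0,\dots,f_k$, and suppose $J$ contains a half-line. The following are equivalent:*

*(a) $\psi$ is admissible on $J$.*

*(b) For every $H\not\succeq0$ and every $c$, (TRS-C) has at most one LNGM.*

*If $\psi$ is $C^1$, they are also equivalent to:*

*(c) For every $H\not\succeq0$ and every $c$, each LNGM satisfies $\chi'(\mu_*)>0$.*

*Proof.* By Theorem 2, (a) implies (b) and (c).

For the converses, take $A,\gamma>0$, $H=\mathrm{Diag}(-A,1,\dots,1)$ and $c=\gamma e_1$. Then $\Lambda=(0,A)$ and $u(\mu)=(A-\mu)/\gamma$. So $u$ can be any affine function with negative slope and a positive zero. Recall that $\rho$ is positive and nonincreasing. By (3), $d'$ has the sign of $w=\rho-u$.

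If $\rho$ has a nonconstant affine piece, let $u$ agree with it. Then $d$ is constant on an interval, and (b) and (c) both fail.

Now suppose $\rho$ is not convex. Choose $\mu_1<\mu_2<\mu_3$ in $J$ such that $\rho(\mu_2)$ lies strictly above the chord over $[\mu_1,\mu_3]$. Since $\rho$ is monotone, this chord has negative slope. Let $u$ be the chord raised slightly, so that

$$w(\mu_1)<0,\qquad w(\mu_2)>0,\qquad w(\mu_3)<0.$$

The zero $A$ of $u$ exceeds $\mu_3$, so it lies in $J$, and $w(\mu)\to\rho(A)>0$ as $\mu\uparrow A$. Thus $d$ has local minimizers in both $(\mu_1,\mu_2)$ and $(\mu_3,A)$. So (b) fails.

If moreover $\rho$ is $C^1$, choose instead $\mu_1<\mu_2$ with $\rho'(\mu_2)<\rho'(\mu_1)\le0$. As $\rho$ stays positive on a half-line, some $\mu_3>\mu_2$ has $\rho'(\mu_3)>\rho'(\mu_2)$. So $\rho'$ attains a negative minimum over $[\mu_1,\mu_3]$ at an interior point $\mu_*$. Let $u$ be the tangent to $\rho$ there. Then $w(\mu_*)=w'(\mu_*)=0$ and $w'\ge0$ nearby. Hence $\mu_*$ is a local minimizer of $d$ with $\chi'(\mu_*)=0$, and (c) fails. ∎

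**Corollary 1.** *In (TRS-L), let $h$ be $C^2$ with $h''>0$ on $(0,\infty)$, and let $h'(t)\to\infty$ as $t\to\infty$. Then each of (b) and (c) holds if and only if $t^{3/2}h''(t)$ is strictly increasing on $\{t>0:h'(t)>0\}$.*

*Proof.* Here $\psi=(2h')^{-1}$ and $J$ is a half-line. At $\mu=2h'(t)$,

$$\rho'(\mu)=-\frac1{4t^{3/2}h''(t)}<0.$$

So admissibility means that $\rho'$ is strictly increasing. ∎

In comparison, $(\ln\psi)'(\mu)=1/(2t\,h''(t))$, so log-concavity says that $t\,h''(t)$ is nondecreasing. The constant $3/2$ does occur in the final estimate of the proof of [12, Theorem 7(ii)], but it is not used there for uniqueness or for a converse.

**Example 1.** Let $a=1$, $b=0$, $h'(0)=0$ and $h''(t)=(t-1)^2+\kappa$ with $\kappa>0$. For $\theta>0$,

$$(t^\theta h'')'=t^{\theta-1}\big[(\theta+2)t^2-2(\theta+1)t+\theta(1+\kappa)\big].$$

So $t^\theta h''$ is increasing exactly when $\kappa\ge1/(\theta(\theta+2))$. Log-concavity on $J$ requires $\kappa\ge1/3$. The true threshold for (b) and (c) is $\kappa\ge4/21$.

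## 4. Counting Local Non-Global Minimizers: Bounds Independent of the Dimension

Let $c_1\neq0$ and $\lambda_1<\lambda_2$. On $(-\lambda_2,-\lambda_1)$ we have $\varphi''>0$, and $\varphi\to\infty$ at the right endpoint. Hence $\{\varphi'>0\}$ is a subinterval ending at $-\lambda_1$, and $\varphi$ maps it onto some $(t_0,\infty)$ with $t_0\ge0$. Let $\nu$ be the inverse of this branch.

The key fact is the following expansion. It shows that $-\lambda_1-\nu$ is completely monotone, whatever the dimension.

**Lemma 4.** *There are $\alpha_i\ge0$, with $\alpha_1=|c_1|$, such that*

$$\nu(t)=-\lambda_1-\sum_{i\ge1}\alpha_it^{-i/2}\qquad\text{for all }t>t_0.$$

*Proof.* Put $\delta=-\lambda_1-\mu$ and $G(\delta)=\sum_{i\ge2}c_i^2(\lambda_i-\lambda_1-\delta)^{-2}$. The Taylor series of $G$ at $0$ has nonnegative coefficients and converges on $[0,\lambda_2-\lambda_1)$. Since $\varphi=c_1^2/\delta^2+G(\delta)$, for $s,\delta>0$ the equation $\varphi=s^{-2}$ is equivalent to

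$$\delta=\Phi(s,\delta):=|c_1|\,s\,\big(1-s^2G(\delta)\big)^{-1/2}.$$

The power series of $\Phi$ in $(s,\delta)$ has nonnegative coefficients.

Define formal series in $s$ by $\delta_0=0$ and $\delta_{l+1}=\Phi(s,\delta_l)$. By induction, their coefficients are nonnegative and nondecreasing in $l$. They have no constant term, and for $l\ge1$ the coefficient of $s$ is $|c_1|$. Let $\alpha_i\in[0,\infty]$ be the limit of the coefficient of $s^i$.

Fix $t>t_0$, and put $s=t^{-1/2}$ and $\bar\delta=-\lambda_1-\nu(t)$. On $[0,\bar\delta]$ we have $s^2G(\delta)\le s^2G(\bar\delta)<1$. So there the series of $\Phi(s,\cdot)$ converges and defines a continuous nondecreasing map. Its only fixed point in $[0,\bar\delta]$ is $\bar\delta$, because $\Phi(s,0)>0$ and $\varphi$ is injective on $[\nu(t),-\lambda_1)$. Hence its iterates from $0$ increase to $\bar\delta$.

All terms are nonnegative, so these iterates equal the sums of the series $\delta_l$ at $s$. Monotone convergence gives $\sum_i\alpha_is^i=\bar\delta$. In particular, every $\alpha_i$ is finite. ∎

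Say that an LNGM has *order* $o$ if its multiplier is a zero of $\chi$ of multiplicity exactly $2o-1$. Order one is the second-order sufficient condition $\chi'(\mu_*)>0$. Write $D=t\,\frac{d}{dt}$.

**Theorem 4.** *Let $N\ge1$. Suppose the restriction of $\psi$ to $\Lambda\cap J$ has an inverse $\eta$ of class $C^{2N}$, with $\eta'>0$ on $K=\psi(\Lambda\cap J)$. Suppose that, for some $\beta_1,\dots,\beta_{2N-1}\ge-\frac12$,*

$$\mathcal L\eta:=D(D-\beta_1)\cdots(D-\beta_{2N-1})\,\eta\ge0\quad\text{on }K.\tag{4}$$

*If some $\beta_j=-\frac12$, suppose also that $\mathcal L\eta$ vanishes identically on no interval. Then every LNGM of (TRS-C) has finite order, and the orders sum to at most $N$. In particular, there are at most $N$ LNGMs.*

*Proof.* We may assume that an LNGM exists, so that Lemma 4 applies. Put $E=\eta-\nu$ on the interval $K\cap(t_0,\infty)$.

Let $\mu_*$ be the multiplier of an LNGM and let $t_*=\psi(\mu_*)$. By Lemma 3(b), $t_*$ lies in this interval and $\eta(t_*)=\nu(t_*)=\mu_*$. Near $t_*$,

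$$\chi(\eta(t))=\varphi(\eta(t))-\varphi(\nu(t))=E(t)\int_0^1\varphi'\big(\nu(t)+sE(t)\big)\,ds,\tag{5}$$

and the integral is positive. So $E$ at $t_*$ and $\chi$ at $\mu_*$ have the same sign pattern and the same multiplicity.

Termwise differentiation of the power series in Lemma 4 gives

$$\mathcal LE=\mathcal L\eta+\sum_{i\ge1}\alpha_i\,\frac i2\prod_{j=1}^{2N-1}\Big(\frac i2+\beta_j\Big)\,t^{-i/2}\ \ge0 .$$

This function vanishes identically on no interval. That follows from the hypothesis if some $\beta_j=-\frac12$, and from the term $i=1$ otherwise.

Put $E_0=E$ and, for $1\le j\le 2N-1$,

$$E_j=(D-\beta_j)E_{j-1}=t^{1+\beta_j}\big(t^{-\beta_j}E_{j-1}\big)'.\tag{6}$$

Since $DE_{2N-1}=\mathcal LE$, the function $E_{2N-1}$ is strictly increasing.

Suppose $E$ vanishes at $t_*$ with multiplicity at least $2N$. Then all the $E_j$ vanish there. By (6) and descending induction, $E_j$ has the sign of $(t-t_*)^{2N-j}$. So $d'>0$ just to the left of $\mu_*$, which is impossible. Hence the multiplicity is below $2N$. Because $\mu_*$ is a local minimizer of $d$, the multiplicity is odd and $E$ passes from negative to positive at $t_*$.

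Let $Z_j$ be the number of zeros of $E_j$, each counted with its multiplicity capped at $2N-j$. Rolle's theorem and (6) give $Z_j\ge Z_{j-1}-1$. Since $Z_{2N-1}\le1$, we get $Z_0\le2N$.

So there are finitely many LNGMs, say of orders $o_1,\dots,o_l$. The sign pattern forces a further zero of $E$ between any two consecutive ones. Therefore $\sum_i(2o_i-1)+(l-1)\le2N$, which gives $\sum_io_i\le N$. ∎

**Remark 2.** For (TRS-L) we have $\eta=2h'$. With $N=1$, (4) reads $(t^{1-\beta_1}h'')'\ge0$. Thus [12, Theorem 7] is the case $N=1$, $\beta_1=0$. By Example 1, the lower bound $-\frac12$ cannot be reduced.

**Corollary 2.** *Consider (TRS-L) with $h''>0$ on $(0,\infty)$.*

*(i) If $h$ is $C^{2N+1}$ and $h^{(2N+1)}\ge0$, there are at most $N$ LNGMs.*

*(ii) If $h$ is a polynomial of degree $r\ge2$, there are at most $\lfloor r/2\rfloor$ LNGMs. For every $r\geq 2$ and $n\ge1$, some instance with strongly convex $f_0$ attains this bound.*

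*Proof.* For (i), take $\beta_j=j$, so that $\mathcal L\eta=2t^{2N}h^{(2N+1)}$. The bound in (ii) follows with $N=\lfloor r/2\rfloor$, since the leading coefficient of $h$ is positive.

For sharpness, take $a=1$, $b=0$, $H=\mathrm{Diag}(-2,1,\dots,1)$ and $c=e_1$. Then $\Lambda=(0,2)$ and $\nu(t)=2-t^{-1/2}$.

The Taylor polynomial of $\nu'$ at $1$ of degree $2N-2$ has positive coefficients in powers of $1-t$. So it is positive for $t\le1$. For $t>1$ it exceeds $\nu'(t)>0$, because $\nu^{(2N)}<0$. It has even degree and a positive leading coefficient. Hence each sufficiently close polynomial of that degree is bounded below on $\mathbb R$ by a positive constant.

Let $\eta$ be the polynomial of degree $2N-1$ that interpolates $\nu$ at nodes $t_1<\dots<t_{2N}$. As the nodes tend to $1$, $\eta'$ tends to the Taylor polynomial above. So for nodes close to $1$, the function $f_0=\frac12\int\eta$ is strongly convex of degree $2N$.

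By the interpolation error formula, $\eta-\nu$ has the sign of $\prod_i(t-t_i)$. By (5), $d'$ passes from negative to positive at $\eta(t_2),\eta(t_4),\dots,\eta(t_{2N})\in\Lambda\cap J$. This gives $N$ LNGMs. For $r=2N+1$, add $\epsilon\max\{y,0\}^r$ to $f_0$. The sign changes persist for small $\epsilon>0$. ∎

In particular, the two LNGMs in [12, Example 1] are the most that a strongly convex quartic can produce in any dimension.

## 5. Complexity of Local Optimality: Linear and Quadratic Cases

In this section all data are rational, and Assumption 1 is dropped.

Suppose the $f_j$ are convex quadratics satisfying Slater's condition. Then *global* optimality of a rational point can be checked in polynomial time. Indeed, by [12, Theorems 1 and 2], a feasible point is global exactly when it has KKT multipliers with $H+\mu_1I\succeq0$. It suffices to maximize $\mu_1$ over the multipliers by linear programming and to test one matrix. The local questions are hard already for $n=1$.

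**Theorem 5.** *Deciding whether (TRS-C) has an LNGM is NP-hard, even if $n=1$ and all $f_j$ are affine.*

The proof uses Yarotsky's sawtooth approximation of the square [18], in the polyhedral form of [3].

*Proof.* We reduce from Partition: given positive integers $a_1,\dots,a_p$ with sum $A$, is $\sum_ia_i(2b_i-1)=0$ for some $b\in\{0,1\}^p$? Let $r$ be the least integer with $2^r>8A$, and put

$$M=r(p+1)+1,\qquad \epsilon=\frac{8^{-M}}{12A},\qquad \kappa=2^{-M}+\epsilon2^{M-1}.$$

Let $T(s)=\min\{2s,2-2s\}$. For $z=(z_0,\dots,z_M)$, define

$$V(z)=\Big|\sum_{i=1}^pa_i(2z_{ri}-1)\Big|+\sum_{i=1}^pa_iz_{ri+1},\qquad W(z)=\max\{z_M,\ 2V(z)-1\}.$$

Since $W$ is a maximum of three affine functions, the following is an instance of the required form and of polynomial size:

$$\begin{aligned}\min\ \ &\frac8{\epsilon^2}(x-x^2)+\Big(\frac4\epsilon+\kappa+1\Big)z_0-\sum_{i=1}^M4^{-i}z_i+\epsilon\omega\\ \text{s.t.}\ \ &x^2\le1+\epsilon z_0,\quad z_0\le1,\quad z_i\le T(z_{i-1})\ \ (1\le i\le M),\quad \omega\ge W(z).\end{aligned}$$

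*Step 1: reduction to one variable.* Fix $z_0=s$. We claim that the unique optimal choice of $(z,\omega)$ is $\hat z(s)=(s,Ts,\dots,T^Ms)$ with $\omega=W(\hat z(s))$.

Given a feasible $z$, put $e_i=T(z_{i-1})-z_i\ge0$ and $z^{(i)}=(z_0,\dots,z_i,Tz_i,\dots,T^{M-i}z_i)$. Then $z^{(0)}=\hat z(s)$ and $z^{(M)}=z$. From $z^{(i-1)}$ to $z^{(i)}$, coordinate $i$ drops by $e_i$, and coordinate $j>i$ moves by at most $2^{j-i}e_i$. So $-\sum_{j\ge1}4^{-j}z_j$ rises by at least $4^{-i}2^{i-M}e_i\ge4^{-M}e_i$. The function $W$ is $6A$-Lipschitz in the maximum norm, so $\epsilon W$ moves by at most $\frac124^{-M}e_i$. Summing over $i$ proves the claim.

Along the curve $x=\sqrt{1+\epsilon s}$, $z=\hat z(s)$, $\omega=W(\hat z(s))$, the objective is

$$\Theta(s)=\theta(s)+P(s)+\kappa s+\epsilon W(\hat z(s)),$$

where $\theta'(s)=\frac4\epsilon\big((1+\epsilon s)^{-1/2}-1\big)$ and $P(s)=s-\sum_{i=1}^M4^{-i}T^is$.

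By Lemma 2, an LNGM has $x=\sqrt{1+\epsilon z_0}>0$. With $x$ and $z_0$ fixed the problem is convex, so the LNGM lies on the curve. It therefore gives a local minimizer of $\Theta$ on $(-1/\epsilon,1]$. Conversely, a local minimizer of $\Theta$ in $(0,1)$ gives a local minimizer of the instance, since $x-x^2$ decreases for $x>\frac12$. Replacing $x$ by $-x$ shows that it is not global.

*Step 2: derivative bounds.* Taylor's formula gives $\theta'(s)\ge-2s$ on $(-1/\epsilon,1]$, and $\theta'(s)\le-2s+\frac32\epsilon$ on $[0,1]$. Iterating the identity $s-s^2=\frac14Ts+\frac14(Ts-(Ts)^2)$ gives

$$P(s)=s^2+4^{-M}\big(T^Ms-(T^Ms)^2\big).$$

On $[0,1]$, $T^M$ takes values in $[0,1]$ and has slopes $\pm2^M$. For $s<0$, $P(s)=2^{-M}s$. So the one-sided derivatives of $P$ on $(-1/\epsilon,1]$ are at least $2s-2^{-M}$.

*Step 3: no partition exists.* For $s\in[0,1]$, round $T^{ri}s$ to a nearest $b_i\in\{0,1\}$. Then $T^{ri+1}s=2|T^{ri}s-b_i|$, so

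$$V(\hat z(s))\ge\Big|\sum_ia_i(2b_i-1)\Big|\ge1.$$

For $s<0$, direct substitution gives $V(\hat z(s))=A\ge1$. Hence $W\circ\hat z=2V\circ\hat z-1$, whose Lipschitz constant is at most $8A2^{rp}<2^{M-1}$. By Step 2, all one-sided derivatives of $\Theta$ are positive. So there is no LNGM.

*Step 4: a partition $b$ exists.* The map $T^r$ sends each dyadic subinterval of $[0,1]$ of length $2^{-r}$ onto $[0,1]$. Taking preimages successively, we find $\bar s\in(0,1)$ with $T^{rp}\bar s=b_p$ and $|T^{ri}\bar s-b_i|\le2^{-r}$ for all $i\le p$.

Then $T^M\bar s=0$ and $V(\hat z(\bar s))\le4A2^{-r}<\frac12$. So near $\bar s$ we have $W(\hat z(s))=T^Ms=2^M|s-\bar s|$. The one-sided derivatives of $P$ at $\bar s$ are $2\bar s\mp2^{-M}$. Therefore

$$\Theta'_-(\bar s)\le\epsilon\big(\tfrac32-2^{M-1}\big)<0<\Theta'_+(\bar s),$$

and an LNGM exists. ∎

We turn to Question 1.3. The problem PosSLP asks whether an integer computed from $1$ by a straight-line program with operations $+,-,\times$ is positive. No polynomial-time algorithm for it is known. Such an algorithm would solve the sum-of-square-roots problem in polynomial time [2]. Under the constructive radical conjecture, it would also imply $\mathrm{NP}\subseteq\mathrm{BPP}$ [5, Theorem 1.2].

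**Theorem 6.** *Deciding whether a given rational point is a local minimizer of (TRS-C) is PosSLP-hard. This holds even if $n=1$, $f_0$ and $f_1$ are affine, the other $f_j$ are convex quadratics, the feasible set is compact, and Slater's condition holds.*

Multiplication by commutators is borrowed from [4] and from the Solovay–Kitaev algorithm [6]. Arithmetic circuits were encoded by convex constraints, in a different way, in [13].

*Proof.* Let the program compute $v_0$. Extend it to compute $v_1=2v_0-1$, which is nonzero and is positive exactly when $v_0$ is.

*Step 1: arithmetic with unit quaternions.* Say that a smooth curve $U(\tau)$ of unit quaternions *encodes $v$ at level $e\ge1$* if

$$U(\tau)=1+\tfrac v2(4\tau)^e\,\mathbf i+O(\tau^{e+1})\qquad(\tau\to0).$$

The curve $\hat U_0=(1+\tau\mathbf i)(1-\tau\mathbf i)^{-1}$ encodes $1$ at level $1$. Let $U,U'$ encode $v,v'$ at levels $e,e'$. The conjugate $\bar U$ encodes $-v$. If $e=e'$, then $UU'$ encodes $v+v'$.

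Let $\pi$ permute $\mathbf i\to\mathbf j\to\mathbf k\to\mathbf i$. Put $U*U'=PQ\bar P\bar Q$, where $P=\pi U$ and $Q=\pi^2U'$. We have

$$PQ\bar P\bar Q-1=\big[(P-1)(Q-1)-(Q-1)(P-1)\big]\bar P\bar Q,\qquad \mathbf{jk}-\mathbf{kj}=2\mathbf i.$$

So $U*U'$ encodes $vv'$ at level $e+e'$.

To each value of the program attach a pair $(U,C)$ that encodes this value and $1$ at a common level. Start from $(\hat U_0,\hat U_0)$. A product is represented by $(U*U',\,C*C')$, a sum by $\big((U*C')(U'*C),\,C*C'\big)$, and a negation by $(\bar U,C)$. For the output pair, $U*C$ encodes $v_1$ at an even level.

We obtain a sequence $\hat U_0,\dots,\hat U_s$, whose length is linear in that of the program, with

$$\hat U_j=P_j(\hat U)\,Q_j(\hat U)\qquad(1\le j\le s).$$

Each of $P_j,Q_j$ is a fixed signed permutation of the coordinates of an earlier term. Let $g(\tau)$ be the $\mathbf i$-coordinate of $\hat U_s(\tau)$. Then $0$ is a local minimizer of $g$ if and only if $v_1>0$.

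*Step 2: the instance.* The variables are $x,\tau,\sigma,\alpha,\beta\in\mathbb R$ and quaternions $U_1,\dots,U_s$. Abbreviate

$$U_0=\beta+\alpha\mathbf i,\quad \delta=\sigma-\tau^2,\quad R=1-\alpha^2-\beta^2,\quad r_1=\alpha-\tau(1+\beta),\quad r_2=1-\beta-\tau\alpha.$$

With $\epsilon=10^{-s}/18$, $P_j=P_j(U)$ and $Q_j=Q_j(U)$, consider

$$\begin{aligned}\min\ \ &x-x^2+\tau+\sigma+\epsilon\langle U_s,\mathbf i\rangle\\ \text{s.t.}\ \ &x^2\le1+2\tau+\sigma,\qquad \tau^2\le\sigma\le2,\qquad |U_j|^2\le1\ \ (0\le j\le s),\\ &\max\{|r_1|,|r_2|\}\le R/6+2\delta,\\ &\|U_j-P_jQ_j\|_\infty\le2-|P_j|^2-|Q_j|^2\ \ (1\le j\le s).\end{aligned}$$

Split each absolute value into two inequalities. The forms $(\alpha^2+\beta^2)/6+2\tau^2\pm\tau\beta$ and $(\alpha^2+\beta^2)/6+2\tau^2\pm\tau\alpha$ are nonnegative. So is $|P|^2+|Q|^2\pm(PQ)_l$ for each coordinate $l$, since $|PQ|=|P||Q|$. Hence all constraints are convex quadratic.

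The feasible set is compact. Setting $\sigma=1$ and all other variables to zero gives a Slater point.

For small $\tau$, the curve $x=1+\tau$, $\sigma=\tau^2$, $U_j=\hat U_j(\tau)$ is feasible and has value $\epsilon g(\tau)$. The test point is its value at $\tau=0$, namely $x=1$, $\tau=\sigma=0$ and all $U_j=1$. If $v_1<0$, this point is not a local minimizer.

*Step 3: an error bound.* At a feasible point,

$$R=(1+\beta)r_2-\alpha r_1\le3(R/6+2\delta).$$

So $R\le12\delta$ and $|r_1|,|r_2|\le4\delta$. Since $(1-\tau\mathbf i)U_0-(1+\tau\mathbf i)=-r_2+r_1\mathbf i$, we get $|U_0-\hat U_0(\tau)|\le6\delta$.

Suppose $|U_i-\hat U_i(\tau)|\le B$ for all $i<j$. The $\hat U_i$ have norm one, so $2-|P_j|^2-|Q_j|^2\le4B$, and thus $|U_j-P_jQ_j|\le8B$. Also $|P_jQ_j-\hat U_j(\tau)|\le2B$. By induction, $|U_s-\hat U_s(\tau)|\le6\cdot10^s\delta$. Therefore

$$\epsilon\langle U_s,\mathbf i\rangle\ge\epsilon g(\tau)-\delta/3.$$

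Put $t=1+2\tau+\sigma=(1+\tau)^2+\delta$. Near the test point we have $\frac12<x\le\sqrt t$, so

$$x-x^2+\tau+\sigma\ge\sqrt t-1-\tau=\frac{\delta}{\sqrt t+1+\tau}\ge\frac\delta3.$$

Thus every nearby feasible point has value at least $\epsilon g(\tau)$. If $v_1>0$, the test point is a local minimizer. ∎

## 6. Conclusion

The LNGMs of (TRS-C) are described exactly by local minimizers of a scalar dual function. Under strict convexity, uniqueness and the necessity of the second-order sufficient condition are both governed by the convexity of $\psi^{-1/2}$. Beyond this threshold, the expansion of the inverse secular function bounds the number of LNGMs independently of the dimension, and the bound is sharp for polynomials.

Two problems remain open. Our negative answer to Question 1.3 is conditional on $\mathrm{PosSLP}\notin\mathrm P$, and we do not know whether checking a given point is NP-hard. We also do not know an exact counterpart of Theorem 3 for the property of having at most $N$ LNGMs when $N\ge2$.
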